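# Equilibria in Finite-Horizon Concurrent Games: Between PSPACE and EXPTIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajasekaran and Vardi showed that it is PSPACE-complete to decide whether an iterated Boolean game with DFA goals has a pure Nash equilibrium with a prescribed set of winners. We determine the complexity of this problem for all concurrent game structures, where agents observe states but not actions. With explicit transition tables, the problem is complete for polynomial space after $n^{O(\log n)}$-time preprocessing. It therefore unconditionally requires time $n^{\Omega(\log n)}$, and it is in PSPACE if and only if $\mathrm{DTIME}(n^{O(\log n)})\subseteq\mathrm{PSPACE}$. It stays PSPACE-complete when each visible deviation has boundedly many suspects, and it is EXPTIME-complete when transitions are given by a circuit. The same intermediate class captures strong and subgame-perfect equilibria with prescribed winners in explicit iterated Boolean games. It also captures Nash equilibria in explicit concurrent games with deterministic Büchi automaton goals, which closes a gap left by Bouyer, Brenguier, Markey and Ummels.

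## 1 Introduction

Concurrent games model systems whose components act simultaneously and pursue separate goals. When a goal is a task to be completed in finite time, a deterministic finite automaton (DFA) is a natural way to specify it. A system planner may then ask whether some equilibrium satisfies the goals of exactly the agents in a given set $W$.

Rajasekaran and Vardi [12] proved this question PSPACE-complete for pure Nash equilibria in *iterated Boolean games* (iBGs). They later treated nondeterministic and alternating goal automata [13] and compared explicit with circuit-based models [14]. The state of an iBG displays the last action of every agent, so a deviating agent is identified at once and can be punished in a safety game on its own DFA. In a general concurrent game structure, several agents may be able to cause the same unexpected state, and one punishment must then work against all of them. The extension to general structures is posed as future work in [12], as is the extension to other equilibrium concepts.

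The closest work on general structures is by Bouyer, Brenguier, Markey and Ummels [2]. For goals given by deterministic Büchi or Rabin automata, they showed that Nash equilibrium existence, with or without payoff constraints, is PSPACE-hard and in EXPTIME [2, Table 1]. To our knowledge this gap has remained open. For other concepts, Gutierrez, Perelli and Wooldridge [9] studied strong equilibria with $\mathrm{LDL}_f$ goals. Bruyère, Grandmont, Meunier and Raskin [5] proved EXPTIME-completeness for subgame-perfect equilibria in turn-based games with automaton-defined payoffs, already with three payoffs per player.

Our main result gives the exact complexity for general structures. Let $\mathsf Q=\mathrm{DTIME}(n^{O(\log n)})$, and let $\mathsf{PQ}$ be the class of problems solvable in polynomial space after $n^{O(\log n)}$-time preprocessing. For pure strategies and DFA goals, the existence of an equilibrium with winning set $W$ is complete for the following classes. Inputs are explicit tables except in the fourth row.

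| Equilibrium | Games | Complete for |
|---|---|---|
| Nash | boundedly many suspects (includes all iBGs) | PSPACE |
| Nash | every agent always has at least two actions | $\mathsf Q$ |
| Nash | **all concurrent games** | $\mathsf{PQ}$ |
| Nash | transitions given by a circuit | EXPTIME |
| strong, subgame-perfect | iBGs with at least two actions per agent | $\mathsf Q$ |
| strong, subgame-perfect | **all iBGs** | $\mathsf{PQ}$ |
| strong, subgame-perfect | all concurrent games, with state-dependent action sets | EXPTIME |

The first row contains the theorem of [12]. We also prove that the two problems of [2] for deterministic Büchi automata are $\mathsf{PQ}$-complete. This explains why their gap resisted both of the expected answers: a proof of either membership in PSPACE or EXPTIME-hardness would separate P from PSPACE.

Our algorithms combine the safety-game-and-lasso scheme of [12] with the suspect game of [2], where the logarithmic bound on the number of suspects also appears. The main new step is the lower bound. We make the primary trace simulate a polynomial-space computation, while the punishments that sustain it certify the answers to queries of quasi-polynomial difficulty. Distributing a work tape over several automata is an established idea [10, 11, 15].

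## 2 Background

### 2.1 Automata and Games

A DFA $A=\langle Q,q_0,S,\delta,F\rangle$ is *satisfied* by an infinite word if it accepts some prefix. We may therefore assume that its accepting states are absorbing.

In a two-player *safety game*, Player 0 must avoid a set of unsafe vertices. In a *co-Büchi game*, Player 0 must visit them only finitely often. Both are solvable in polynomial time [8]. Deciding whether the player with a Rabin objective wins a game is in NP [7].

### 2.2 Concurrent Games and iBGs

**Definition 2.1 (Game).** A game consists of:

1. a finite set $\Omega$ of agents, a finite set $S$ of states, and an initial state $s_0$;
2. finite nonempty action sets $\Sigma_i(s)$, which give the *decisions* $D(s)=\prod_{i\in\Omega}\Sigma_i(s)$;
3. a transition function, with $\tau(s,a)\in S$ for $a\in D(s)$;
4. a goal DFA $A^i=\langle Q^i,q^i_0,S,\delta^i,F^i\rangle$ for each agent $i$.

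Action sets may depend on the state, as in [2]. The states $\tau(s,a)$ are the *successors* of $s$. A *history* is a finite path from $s_0$, and a *trace* is an infinite one. The *winning set* of a trace consists of the agents whose goals it satisfies.

A strategy maps histories to available actions, so a strategy profile $\pi$ maps histories to decisions. Following $\pi$ from $s_0$ gives its *primary trace*. A set $C$ of agents can *produce* a history or trace if it arises from some strategies of $C$ while all other agents follow $\pi$.

**Definition 2.2 (Equilibria).** Let the primary trace of $\pi$ have winning set $W$.

1. $\pi$ is a *$W$-NE* if no $j\notin W$ can produce a trace on which $j$ wins.
2. $\pi$ is a *strong $W$-NE* if no nonempty $C\subseteq\Omega\setminus W$ can produce a trace on which all members of $C$ win.
3. $\pi$ is a *$W$-SPE* if, after every history, no agent that loses when $\pi$ is followed from there can win by deviating alone.

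An *iBG* has state-independent action sets and $\tau(s,a)=a$. Its states are the decisions, together with an initial state that the goals ignore. A game is *turn-based* if at each state at most one agent has several actions. An agent is *active* if it has several actions at some state. A game is *full* if every agent has at least two actions at every state. Fullness is assumed for convenience in [12] and dropped in the lower bound there.

Unless stated otherwise, everything is given by explicit tables, and $n$ is the input length. Thus $|D(s)|\le n$. It follows that an iBG has at most $\log n$ active agents and a full game has at most $\log n$ agents. In a *succinct* game, $\tau$ is given by a Boolean circuit, while states, action sets and goals remain explicit.

**Definition 2.3 (Ambiguity).** A set $C$ of agents *explains* the triple $(s,a,s')$ if $\tau(s,a')=s'$ for some $a'\in D(s)$ that agrees with $a$ outside $C$. Agent $j$ is a *suspect* of the triple if $\{j\}$ explains it. The *ambiguity* of a game is the largest number of suspects of a triple with $s'\ne\tau(s,a)$.

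Every iBG has ambiguity at most 1. When $s'\neq\tau(s,a)$, each suspect has at least two actions at $s$. Hence every explicit game has ambiguity at most $\log n$.

### 2.3 Complexity Classes

**Definition 2.4.** A language $L$ is in $\mathsf{PQ}$ if there are a function $f$, computable in time $|x|^{O(\log|x|)}$, and a machine that decides whether $x\in L$ from a read-only copy of $f(x)$, using work space polynomial in $|x|$.

A head position on $f(x)$ takes $O(\log^2|x|)$ bits. By Savitch's construction, the second machine may therefore be nondeterministic without changing the class. The definition gives

$$\mathrm{PSPACE}\cup\mathsf Q\ \subseteq\ \mathsf{PQ}\ \subseteq\ \mathrm{EXPTIME}\cap\mathrm{DSPACE}(n^{O(\log n)}).\tag{1}$$

Hardness refers to polynomial-time many-one reductions, under which $\mathsf Q$ and $\mathsf{PQ}$ are closed. We use the theorem of Chandra, Kozen and Stockmeyer [6] that $\mathrm{ASPACE}(s(n))=\mathrm{DTIME}(2^{O(s(n))})$ for $s(n)\ge\log n$. In particular, $\mathsf Q=\mathrm{ASPACE}(\log^2 n)$ and $\mathrm{EXPTIME}=\mathrm{APSPACE}$.

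## 3 Algorithmic Framework

We reduce each equilibrium concept to a local test on the decisions along the primary trace.

A *configuration* $c=(s,(q_i)_{i\in\Omega})$ records the current state of the game and of each goal. We use the following notation.

- $c_0$ is the configuration after the goals have read $s_0$.
- $c\cdot s'=(s',(\delta^i(q_i,s'))_i)$ is the configuration after moving to $s'$.
- $c|J$ keeps $s$ and the components of the agents in $J$.
- $\mathrm{won}(c)$ is the set of agents whose components are accepting.

A *run* is an infinite sequence of configurations and decisions in which decision $a$ at $c$ leads to $c\cdot\tau(s,a)$. Its winning set consists of the agents whose components eventually accept. We use the same terms for restricted configurations.

### 3.1 Safety Game for Suspected Agents

Let $\mathcal K$ be a family of nonempty subsets of $\Omega\setminus W$. A profile is *$\mathcal K$-stable* if no $C\in\mathcal K$ can produce a trace on which all its members win. For Nash equilibria we take the singletons. For strong equilibria we take all nonempty sets of active agents outside $W$, since inactive members contribute nothing to a deviation.

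For a family $\mathcal C$ of coalitions, let $\mathcal C[s,a,s']$ consist of its members that explain $(s,a,s')$. The following safety game is the suspect game of [2], stated for coalitions (compare [3]).

1. The vertices of Player 0 are the pairs $\langle c,\mathcal C\rangle=(c|\bigcup\mathcal C,\ \mathcal C)$.
2. At such a vertex, with state $s$, Player 0 picks $a\in D(s)$. Player 1 then picks a successor $s'$ of $s$, and play moves to $\langle c\cdot s',\mathcal C[s,a,s']\rangle$.
3. A vertex is unsafe if some $C\in\mathcal C$ satisfies $C\subseteq\mathrm{won}(c)$.

This game does not depend on $W$. A decision $a$ is *$\mathcal K$-protected* at $c$ if Player 0 wins from $\langle c\cdot s',\mathcal K[s,a,s']\rangle$ for every successor $s'\neq\tau(s,a)$.

**Lemma 3.1.** *A $\mathcal K$-stable profile with winning set $W$ exists iff some run from $c_0$ has winning set $W$ and uses only $\mathcal K$-protected decisions.*

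*Proof.* Deviators can choose their actions separately after each history. So $C$ can produce a history or trace iff it explains $(s,\pi(h),s')$ for every prefix $hs'$, where $s$ is the last state of $h$.

($\rightarrow$) Let $\pi$ be such a profile. Take a prefix $h$ of its primary trace, with last state $s$ and configuration $c$. Put $a=\pi(h)$, and let $s'\ne\tau(s,a)$ be a successor. From $\langle c\cdot s',\mathcal K[s,a,s']\rangle$, let Player 0 play $\pi(g)$, where $g$ is $hs'$ extended by the states chosen so far. Every coalition explains the steps of $h$. The current family therefore consists of the members of $\mathcal K$ that can produce $g$. An unsafe vertex would contradict stability, so $a$ is protected at $c$.

($\leftarrow$) Let $\pi$ follow the run as long as the observed states agree with it. At the first disagreement, $\pi$ switches to a winning strategy of Player 0 from the vertex given by protection. All later vertices are determined by the observed states, so $\pi$ is a profile. Its winning set is $W$.

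Consider a trace produced by $C\in\mathcal K$. If it is the primary trace, the members of $C$ lose. Otherwise it yields a play that is consistent with the winning strategy and in which $C$ never leaves the family. This play is safe. As accepting states are absorbing, some member of $C$ loses. ∎

### 3.2 A Fixpoint for Subgame Perfection

In a subgame-perfect equilibrium, punishments must themselves be equilibria. We use a fixpoint in the style of [1, 4].

Let $I$ be the set of active agents and $V$ the set of restricted configurations $c|I$. Let $R\subseteq V\times2^I$ and $Y\subseteq I$. A decision $a$ is *$(R,Y)$-enforced* at $v\in V$, with state $s$, if for every successor $s'\ne\tau(s,a)$ there is a pair $(v\cdot s',Y')\in R$ such that $Y'\setminus Y$ contains no suspect of $(s,a,s')$.

Let $\Phi(R)$ consist of the pairs $(v,Y)$ such that some run from $v$ has winning set $Y$ and uses only $(R,Y)$-enforced decisions. The operator $\Phi$ is monotone. Let $R^*$ be its greatest fixpoint.

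**Lemma 3.2.** *A $W$-SPE exists iff some run from $c_0$ has winning set $W$ and uses only $(R^*,W\cap I)$-enforced decisions.*

*Proof.* Write $v(h)$ for the restricted configuration after the history $h$.

($\rightarrow$) Let $\pi$ be a $W$-SPE. Let $Y(h)$ be the set of active agents that win when $\pi$ is followed after $h$, and let $R$ be the set of all pairs $(v(h),Y(h))$. A suspect of $(s,\pi(h),s')$ in $Y(hs')\setminus Y(h)$ would have a profitable deviation after $h$. So $\pi(h)$ is $(R,Y(h))$-enforced at $v(h)$. Since $Y$ stays constant while $\pi$ is followed, we get $R\subseteq\Phi(R)$, and hence $R\subseteq R^*$. The run along the primary trace is as required.

($\leftarrow$) We assign to each history $h$ a set $Y(h)$ and a run witnessing $(v(h),Y(h))\in\Phi(R^*)$. The history $s_0$ receives $W\cap I$ and the given run, restricted to $I$. Let $\pi(h)$ be the first decision $a$ of the run assigned to $h$.

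If $s'=\tau(s,a)$, then $hs'$ receives $Y(h)$ and the tail of that run. Otherwise it receives the set $Y'$ supplied by enforcement, together with a witnessing run, which exists because $R^*=\Phi(R^*)$.

When $\pi$ is followed after $h$, the active winners are exactly $Y(h)$. In particular, $\mathrm{won}(v(h))\subseteq Y(h)$. Suppose an active agent $j\notin Y(h)$ deviates alone after $h$. It is a suspect at every step, so by induction $j\notin Y(g)$ for every resulting history $g$. Its goal therefore never accepts. Inactive agents cannot deviate, so $\pi$ is a $W$-SPE. ∎

## 4 Complexity and Algorithms

### 4.1 Upper Bounds

**Theorem 4.1.** *Existence of a $W$-NE is in PSPACE for bounded ambiguity, in $\mathsf Q$ for full games, in $\mathsf{PQ}$ for all explicit games, and in EXPTIME for succinct games. Existence of a strong $W$-NE, and of a $W$-SPE, is in $\mathsf Q$ for full iBGs, in $\mathsf{PQ}$ for iBGs, and in EXPTIME for all explicit games.*

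*Proof.* The algorithm has two stages. The first computes a table that determines the decisions permitted by Lemma 3.1 or Lemma 3.2.

*Nash equilibria.* With ambiguity $d$, we need only the vertices whose family consists of at most $d$ singletons. This set is closed under moves and has at most $n(n+1)^d$ elements. The game on it is solved in time $n^{O(d+1)}$. This is polynomial for fixed $d$, and it is $n^{O(\log n)}$ for every explicit game. For a succinct game, the numbers of decisions and of vertices with singleton families are at most exponential.

*Strong equilibria.* We need only the families obtained from $\mathcal K$ by repeatedly applying $\mathcal C\mapsto\mathcal C[s,a,s']$. In an iBG, $C$ explains $(s,a,s')$ iff it contains all agents on which $a$ and $s'$ differ. Each family therefore has the form $\{C\in\mathcal K:E\subseteq C\}$ for some $E\subseteq I$. This gives at most $n$ families and $n^{O(\log n)}$ vertices. In an arbitrary explicit game, a family is determined by a subset of the at most $n^2$ triples, so the safety game has exponential size.

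*Subgame-perfect equilibria.* We have $(v,Y)\in\Phi(R)$ iff, using only $(R,Y)$-enforced decisions, $v$ reaches a cycle on which $\mathrm{won}=Y$. The fixpoint iteration from $V\times 2^I$ removes at most $|V|2^{|I|}$ pairs. So $R^*$ is computed in time $n^{O(|I|+1)}$. This is $n^{O(\log n)}$ for iBGs and exponential in general.

The second stage searches for a lasso of permitted decisions from $c_0$ whose cycle has $\mathrm{won}=W$. It guesses the lasso one step at a time, stores the first configuration of the cycle, and consults the table. For explicit games this takes polynomial work space, which gives the PSPACE and $\mathsf{PQ}$ bounds.

Alternatively, the second stage can search the whole configuration graph. That graph has size $n^{O(\log n)}$ for full games and at most exponential size in every case. This gives the remaining bounds. ∎

### 4.2 Programs with Forks

All our reductions pass through one intermediate model.

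**Definition 4.2 (Program).** A program $\mathcal P$ has Boolean variables, initially 0, partitioned into blocks $X_1,\dots,X_r$ of size at most $b$. The first $m\ge1$ blocks are *shared*. It has finitely many locations, each carrying one of these instructions:

1. an *assignment* of a constant to a variable, with one successor;
2. a *test* of a variable, whose value selects one of the successors $\ell_0,\ell_1$;
3. a *choice* or a *fork*, with distinct successors $\ell_0,\ell_1$;
4. a *halt*, whose only successor is itself.

Each location is *main* or *auxiliary*. Auxiliary locations use only shared variables and have only auxiliary successors. Main locations have main successors, except that the successor $\ell_1$ of a main fork is auxiliary. The start location is main. There are a main halt $\mathrm{accept}$ and an auxiliary halt $\mathrm{reject}$, and possibly other halts.

The program *accepts* if the choices can be resolved, as a function of the execution so far, in such a way that:

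- no execution reaches $\mathrm{reject}$, however the forks are resolved; and
- the execution that takes $\ell_0$ at every fork reaches $\mathrm{accept}$.

Intuitively, a main fork asserts a fact about the shared variables, and the auxiliary code verifies it.

**Lemma 4.3.** *Let $L\in\mathrm{EXPTIME}$. From $x$ of length $n$, one can construct in polynomial time a program with $b=O(\log n)$ that accepts iff $x\in L$. If $L\in\mathsf{PQ}$, we can ensure $m=O(\log n)$. If $L\in\mathsf Q$, we can ensure $r=m=O(\log n)$.*

*Proof.* Consider an alternating machine with space bound $s(n)$, either $O(\log^2 n)$ or a polynomial. We may assume binary branching and, after adding a clock, that all branches halt.

On a fixed input, the machine translates into auxiliary code with $O(s(n))$ shared variables and polynomially many locations. The variables hold the work tape, with blanks encoded by zeros. The location holds the control state and the head positions. Existential and universal steps become choices and forks. Rejection leads to $\mathrm{reject}$, and acceptance leads to another auxiliary halt. The choices can avoid $\mathrm{reject}$ iff the machine accepts.

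For $L$ in EXPTIME or in $\mathsf Q$, take the alternating machine given by [6]. The main code is a single fork, whose successors are $\mathrm{accept}$ and the entry of the auxiliary code. Divide the variables into blocks of size at most $\lceil\log n\rceil$. For $L\in\mathsf Q$ there are $O(\log^2n)$ variables, and hence $O(\log n)$ blocks.

Now let $L\in\mathsf{PQ}$, with preprocessing function $f$ and a deterministic second machine $M$. The predicate "symbol $p$ of $f(x)$ is $\sigma$", with $p$ written in $O(\log^2n)$ bits, is decidable in time $n^{O(\log n)}$. It is therefore decidable in alternating space $O(\log^2n)$. Translate that alternating machine into auxiliary code, with $x$ fixed and with $p$ and $\sigma$ read from shared variables.

The main code simulates $M$. It keeps the work tape of $M$ in unshared variables and the position of its read-only head in $p$. Before each step it sets $\sigma$ using choices, and then executes a fork whose successor $\ell_1$ enters the auxiliary code. On the branch $\ell_0$, it performs the step as if $\sigma$ had been read. It never touches the auxiliary work tape. It goes to $\mathrm{accept}$ if $M$ accepts, and to another main halt if $M$ rejects.

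The choices can avoid $\mathrm{reject}$ exactly when every $\sigma$ is chosen correctly, and in that case the main execution is the computation of $M$ on $f(x)$. So the program accepts iff $x\in L$. It has $O(\log^2n)$ shared variables, which fit into $O(\log n)$ blocks. The unshared variables are placed in further blocks of the same size. ∎

Our games cannot store the variables in their states, so an agent will announce the outcome of each test. Let $\Gamma$ be the graph of locations, modified so that a test $\ell$ leads to its successor $\ell_e$ through a new vertex $(\ell,e)$, for $e\in\{0,1\}$. All paths below begin at the start location.

A visit to $(\ell,e)$ is a *lie about $X_i$* if the tested variable is in $X_i$ and $e$ differs from the value last assigned to it on the path (0 if there was no assignment). A path is *$i$-clean* if it reaches $\mathrm{accept}$ with no lie about $X_i$. For $j\le m$, a path *raises alarm $j$* if it contains a lie about $X_j$ or visits $\mathrm{reject}$. Being $i$-clean and raising alarm $j$ are each recognized by a DFA with at most $2^b+2$ states, which stores the values of one block.

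**Definition 4.4 (Certificate).** A *plan* is a nonempty prefix-closed set of finite paths of $\Gamma$. It must contain both one-step extensions of each of its paths that ends at a fork, and exactly one extension of each of its other paths. A plan is a *certificate* if none of its paths raises an alarm and one of them is $i$-clean for all $i\le r$.

**Lemma 4.5.** *A program accepts iff it has a certificate.*

*Proof.* ($\rightarrow$) The finite executions consistent with a successful resolution of the choices form a certificate.

($\leftarrow$) A path that ends in the main code has taken $\ell_0$ at every fork, and a plan has exactly one infinite branch of this kind. In a certificate, this branch reaches $\mathrm{accept}$ without a lie and stays there. So all main tests in the plan are answered truthfully. Auxiliary tests concern shared variables, so they are also answered truthfully, since no alarm is raised. The plan thus consists of executions. It resolves the choices, includes both branches of every fork, and avoids $\mathrm{reject}$. ∎

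### 4.3 Lower Bound for Nash Equilibria

Given $\mathcal P$, we define a game $G_{\mathcal P}$.

1. The states are the vertices of $\Gamma$, and the start location is initial.
2. The agents are a *driver*, *checkers* $1,\dots,m$, and *monitors* $1,\dots,r$. The driver and the checkers have the actions $\{0,1\}$. Each monitor has one action.
3. At a test or a choice, the driver's bit selects the successor. At a fork, the sum modulo 2 of the checkers' bits selects it. Other states have a single successor.
4. The driver always wins. Monitor $i$ wins if the trace is $i$-clean. Checker $j$ wins if the trace raises alarm $j$.
5. $W$ consists of the driver and the monitors.

The parity rule makes every checker a suspect of every deviation at a fork. The driver must then be truthful about all shared blocks at once, although each goal stores only one block.

**Lemma 4.6.** *$\mathcal P$ accepts iff $G_{\mathcal P}$ has a $W$-NE.*

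*Proof.* ($\rightarrow$) Let the driver follow a certificate, playing arbitrarily outside it, and let the checkers always play 0. The primary trace takes $\ell_0$ at every fork, so all monitors win. Whatever the checkers do, the history stays in the certificate and raises no alarm. Thus the checkers lose, and none of them can win by deviating.

($\leftarrow$) In a $W$-NE, the histories consistent with the driver's strategy form a plan. This plan contains the prefixes of the primary trace, which is $i$-clean for all $i$.

Suppose a path $h$ of the plan raises alarm $j$. At each fork along $h$, the bits of the other checkers are determined by the history so far. Checker $j$ can choose its own bit to obtain the next state of $h$. It can therefore produce $h$ and win, a contradiction. So the plan is a certificate. ∎

The explicit size of $G_{\mathcal P}$ is $2^{O(m+b)}\,\mathrm{poly}(|\mathcal P|)$, and it can be constructed within the same time bound. By Lemma 4.3, this is polynomial for $L\in\mathsf{PQ}$.

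For $L\in\mathsf Q$ we also have $r=O(\log n)$. Giving each monitor a second action with no effect then makes the game full at polynomial cost. For $L\in\mathrm{EXPTIME}$, the goals still have polynomial size, and $\tau$ has a polynomial-size circuit.

Finally, existence of a $W$-NE is PSPACE-hard for iBGs [12, Section 5.2], and iBGs have ambiguity at most 1. Together with Theorem 4.1, this proves our main theorem.

**Theorem 4.7.** *Deciding whether a game with DFA goals has a $W$-NE is:*

1. *PSPACE-complete for explicit games of ambiguity at most $d$, for each fixed $d\ge1$;*
2. *$\mathsf Q$-complete for explicit full games;*
3. *$\mathsf{PQ}$-complete for explicit games;*
4. *EXPTIME-complete for succinct games.*

*All four lower bounds hold with state-independent action sets.*

### 4.4 Lower Bound for Strong and Subgame-Perfect Equilibria

A deviator in an iBG cannot hide among other agents. For the two refinements we instead let the checkers report lies. A reporting device with a similar purpose appears in [5].

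Define a turn-based game $H_{\mathcal P}$ with the agents of $G_{\mathcal P}$, one more agent called the *challenger*, and the same set $W$.

1. The states are the pairs $(u,j)$, with $u$ a vertex of $\Gamma$ and $0\le j\le m$, and sinks $z_1,\dots,z_m$. The initial state is $(\mathrm{start},m)$.
2. At $(u,j)$ with $j\geq1$, checker $j$ either *passes*, moving to $(u,j-1)$, or *objects*, moving to $z_j$.
3. From $(u,0)$, play moves to $(u',m)$ for a successor $u'$ of $u$. The challenger selects $u'$ if $u$ is a fork, and the driver selects it otherwise. A history thus spells a path of $\Gamma$.
4. The driver always wins. Monitor $i$ wins if the spelled path is $i$-clean. The challenger wins if someone objects. Checker $j$ wins if it objects after the spelled path has raised alarm $j$.

We also define an iBG $B_{\mathcal P}$. The driver, the challenger and the checkers have the actions $\{0,1\}$, and each monitor has one action. A sequence of decisions determines a history of $H_{\mathcal P}$: in each round, read the bit of the agent whose turn it is. Each goal DFA tracks the state of $H_{\mathcal P}$ and runs the corresponding goal of $H_{\mathcal P}$.

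**Lemma 4.8.** *In both $H_{\mathcal P}$ and $B_{\mathcal P}$, a strong $W$-NE exists iff $\mathcal P$ accepts, and a $W$-SPE exists iff $\mathcal P$ accepts.*

*Proof.* ($\rightarrow$) Let $\pi$ be an equilibrium of either kind. Let $\mathcal H$ be the set of histories that arise when the challenger chooses freely at its turns and all other actions follow $\pi$. The challenger is outside $W$ and can produce each of these histories, so none contains an objection. The paths they spell therefore form a plan. The primary trace supplies a path that is $i$-clean for all $i$.

Suppose a path of the plan raises alarm $j$. Take the history $h\in\mathcal H$ that spells it and ends at the turn of checker $j$.

- The challenger and checker $j$ can together produce $h$ followed by an objection, and both then win. So $\pi$ is not a strong $W$-NE.
- Following $\pi$ after $h$ stays in $\mathcal H$, so checker $j$ loses, although it would win by objecting. So $\pi$ is not a $W$-SPE.

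Either case is a contradiction, so the plan is a certificate.

($\leftarrow$) Fix a certificate. We define a profile that depends only on the history of $H_{\mathcal P}$. The driver follows the certificate while the spelled path is in it, and plays arbitrarily otherwise. Checker $j$ objects exactly when alarm $j$ has been raised. If the challenger can bring about an objection against these strategies, it makes the first move of a shortest way to do so. Otherwise it plays 0.

As long as the driver has not deviated, no alarm is raised. So on the primary trace nobody objects and the challenger always plays 0. The winning set is $W$.

A coalition outside $W$ does not contain the driver, so it cannot raise an alarm and none of its checkers can win. The challenger alone meets no objection. Thus the profile is a strong $W$-NE.

Now consider an arbitrary history. The driver always wins, and the monitors have no influence. The challenger wins whenever it can, because its distance to an objection decreases at each step. Suppose checker $j$ loses on the continuation. Then alarm $j$ has not been raised at any of its turns on that continuation. Its first effective deviation would be to object at one of those turns, which ends play in $z_j$ with a loss. Thus the profile is also a $W$-SPE. ∎

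The game $H_{\mathcal P}$ is turn-based, so its explicit size is polynomial whenever $b=O(\log n)$. The iBG $B_{\mathcal P}$ has polynomial size when also $m=O(\log n)$. If $r=O(\log n)$, we can give the monitors a second action, ignored by the goals, and the proof is unchanged. Lemma 4.3 and Theorem 4.1 now give the following.

**Theorem 4.9.** *For explicit inputs with DFA goals, existence of a strong $W$-NE and existence of a $W$-SPE are each $\mathsf Q$-complete for full iBGs, $\mathsf{PQ}$-complete for iBGs, and EXPTIME-complete for all games. The last lower bound holds for turn-based games.*

### 4.5 Büchi and Rabin Goals

Now let the goals be deterministic automata on infinite words, with no assumption of absorbing states. Two problems are studied in [2]. *Existence* asks whether a $W$-NE exists for some $W$. *Constrained existence* bounds each agent's payoff from below and above, which amounts to requiring $W^-\subseteq W\subseteq W^+$ for given sets $W^-$ and $W^+$.

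**Theorem 4.10.** *For explicit games with deterministic Büchi automaton goals, existence and constrained existence are $\mathsf{PQ}$-complete. With deterministic Rabin automaton goals, both are $\mathsf{PQ}$-hard and belong to $\mathrm{DSPACE}(n^{O(\log n)})$.*

*Proof.* *Upper bounds.* Use the arena of Section 3.1, with families of at most $\log n$ singletons. Player 1 now wins a play if the goal of some agent that stays in the family forever is satisfied. An agent stays forever exactly when it can produce the trace of the play. So the proof of Lemma 3.1 applies with this condition in place of safety.

The family only shrinks, so it is eventually constant. For Büchi goals, Player 0 therefore wins iff unsafe vertices occur finitely often. This co-Büchi game is solved in time $n^{O(\log n)}$.

For Rabin goals, Player 1 has a Rabin objective. It is obtained by lifting both sets of each pair of $A^j$ to the vertices whose family contains $\{j\}$. By [7], this game is solved in space $n^{O(\log n)}$.

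The resulting table does not depend on $W$. The second stage guesses an allowed $W$ and a lasso of protected decisions. Lassos suffice, because the configurations that a run visits infinitely often form a closed walk along edges of the run. For each goal, the machine records the set of its states seen on the cycle, and then checks that the winning set is $W$. This takes polynomial space.

*Lower bounds.* A DFA with absorbing accepting states is also a Büchi automaton, and hence a Rabin automaton, for the same goal. So Theorem 4.7 covers constrained existence. For existence we add a matching-pennies round, a device also used in [2].

Put the following prefix before $G_{\mathcal P}$. Two new agents $N_0,N_1$ each choose a bit, and play moves to a state $p_e$, where $e$ is the sum of the bits modulo 2. Then each monitor in turn either continues or exits to a private sink, where it wins. If all continue, $G_{\mathcal P}$ starts. Agent $N_e$ wins if $p_e$ or $\mathrm{accept}$ is visited. There are no other new choices, and the old goals otherwise ignore the new states.

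A $W$-NE of $G_{\mathcal P}$ extends to an equilibrium in which all monitors continue. Indeed, only the checkers lose, and they have no choice in the prefix.

Conversely, the primary trace of any equilibrium reaches $\mathrm{accept}$, since otherwise one of $N_0,N_1$ loses and could win by changing its bit. Every monitor has thus declined to exit, so every monitor must win on this trace. The trace then contains no lie and raises no alarm, so all checkers lose. The continuation after the prefix is a $W$-NE of $G_{\mathcal P}$. Lemma 4.6 completes the proof. ∎

### 4.6 Comparison with PSPACE and EXPTIME

**Corollary 4.11.** *Let $\Pi$ be any of the $\mathsf{PQ}$-complete problems above.*

1. *For some $\varepsilon>0$, no deterministic algorithm decides $\Pi$ in time $O(n^{\varepsilon\log n})$. The same holds for the $\mathsf Q$-complete problems.*
2. *$\Pi\in\mathrm{PSPACE}$ iff $\mathsf Q\subseteq\mathrm{PSPACE}$.*
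3. *If $\Pi$ is EXPTIME-hard, then $\mathrm{EXPTIME}\subseteq\mathrm{DSPACE}(n^{O(\log n)})$.*
4. *If $\Pi$ is in PSPACE or is EXPTIME-hard, then $\mathrm P\ne\mathrm{PSPACE}$.*

*Proof.* For item 1, the time hierarchy theorem gives a language $L\in\mathsf Q$ that is not decidable in time $O(n^{\log n})$. It reduces to $\Pi$ with outputs of length at most $n^c$, for some $c$ and all large $n$. Take $\varepsilon=1/(2c^2)$.

For item 2, the forward direction follows from $\mathsf Q$-hardness. Conversely, if $\mathsf Q\subseteq\mathrm{PSPACE}$, then each symbol of $f(x)$ can be recomputed in polynomial space when it is needed. Hence $\mathsf{PQ}=\mathrm{PSPACE}$.

Item 3 follows from the inclusions (1).

For item 4, suppose $\mathrm P=\mathrm{PSPACE}$. Padding gives $\mathrm{DSPACE}(n^{O(\log n)})=\mathsf Q$, so $\Pi$ is $\mathsf Q$-complete. By the time hierarchy theorem, $\mathrm P\subsetneq\mathsf Q\subsetneq\mathrm{EXPTIME}$. So $\Pi$ is neither in PSPACE nor EXPTIME-hard. ∎

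## 5 Concluding Remarks

Theorem 4.7 extends the classification in [12] from iBGs to all concurrent game structures. Theorem 4.9 treats two refinements of Nash equilibrium, and Theorem 4.10 settles the deterministic Büchi case left open in [2].

**Primary Traces and Punishments.** Equilibrium analysis with DFA goals has two separate costs. Finding the primary trace takes polynomial space. Sustaining it requires solving a game on the product of the goals that must be considered together. For Nash equilibria in an iBG, that product has one factor, so only the first cost appears in [12]. Explicit tables allow logarithmically many suspects, and our reduction shows that both costs can then be incurred in full by a single instance.

**Future Work.** For deterministic Rabin automaton goals our bounds do not match, and the exact complexity remains open. We have also left aside strong and subgame-perfect equilibria in succinct games.

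## Notation Glossary

| Symbol | Meaning |
|---|---|
| $\mathsf Q$ | $\mathrm{DTIME}(n^{O(\log n)})$ |
| $\mathsf{PQ}$ | Polynomial space after $n^{O(\log n)}$-time preprocessing |
| $\Omega,\ I,\ W$ | All agents, active agents, prescribed winners |
| $\mathcal K$ | Coalitions whose deviations must be deterred |
| $\mathcal C[s,a,s']$ | Members of $\mathcal C$ that explain $(s,a,s')$ |
| $R^*$ | Greatest fixpoint used for subgame perfection |
| $\mathcal P,\ \Gamma$ | A program and its graph |
| $r,\ m,\ b$ | Number of blocks, number of shared blocks, block size |
| $G_{\mathcal P},\ H_{\mathcal P},\ B_{\mathcal P}$ | The concurrent game, turn-based game and iBG built from $\mathcal P$ |
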